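\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{The output distribution of every $LULU$-operator, and the robustness and limit law of $C_n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For independent identically distributed input, we calculate the distribution transfer $\phi_S$ of every one-dimensional $LULU$-operator $S$, in time polynomial in the number of factors and their largest index. For $C_n=L_nU_n\cdots L_1U_1$ we determine both orders of robustness for all $n$. They grow like $n^{\log_32}$. We then prove that, for a critical level $p_c$, the functions $\phi_{C_n}(p_c+xn^{-\lambda})$ converge to a distribution function $\Phi(x)$. Here $\lambda=0.399\ldots$ is the coarsening exponent of Bray and Derrida. The limit is symmetric and entire, and $-\log(1-\Phi(x))$ has order $x^{(\log_32)/\lambda}$ as $x\to\infty$.
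\end{abstract}

\section{Introduction}

The smoothers $L_n$ and $U_n$ remove upward and downward pulses of width at most $n$ from a sequence. Their compositions are the $LULU$-operators. The one most used in nonlinear multiresolution analysis is $C_n=L_nU_n\cdots L_1U_1$. Throughout this paper the input $X=(X_i)_{i\in\mathbb Z}$ is independent with common distribution function $F_X$. For a $LULU$-operator $S$, each entry of $SX$ then has distribution function $\phi_S\circ F_X$, where $\phi_S$ is a polynomial called the {\it distribution transfer}. We address three questions.

1. How can $\phi_S$ be calculated for an arbitrary $LULU$-operator?

2. What are the orders of robustness of $C_n$?

3. What is the output distribution of $C_n$ when $n$ is large?

On the first question, $\phi_{L_nU_n}$ was found by Conradie, de Wet and Jankowitz \cite{CWJ} and by Butler \cite{Butler}. Anguelov, Butler, Rohwer and Wild \cite[Theorem 12]{ABRW}, following \cite{Butler}, prove
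\[
\phi_{C_n}=\phi_{C_{n-1}}+n(G_{2n}-G_{2n-1}).
\]
The $G$'s are probabilities of patterns in dependent sequences, and have to be expanded anew for each $n$. Wild's algorithm \cite{Wild} applies to all stack filters, but it needs the disjunctive normal form, which for $C_5$ already has $12018$ terms. Theorem \ref{rec} below is a closed recursion for all $LULU$-operators. It adapts a fact known from the theory of coarsening \cite{BDG,BD}: merging short intervals with their neighbours preserves the independence of interval lengths.

For the second question, \cite{ABRW} gives a table up to $n=6$. Theorem \ref{rob} gives both orders for all $n$, in terms of the number of odd entries in Pascal's triangle.

Our main result, Theorem \ref{main}, answers the third question. There is $p_c\in(0,1)$ such that
\[
\phi_{C_n}(p_c+xn^{-\lambda})\longrightarrow\Phi(x),\qquad \lambda=0.399\ldots,
\]
where $\Phi$ is a symmetric, entire distribution function with tail exponent $(\log_32)/\lambda\approx1.58$. The number $\lambda$ is due to Bray and Derrida \cite{BD}, who obtained it from a formal linear stability analysis of a coarsening model with two colours. When the two colours have the same law, Gallay and Mielke \cite{GM} prove convergence to self-similar form, and we use their linearizing transformation. For unequal laws, Balister, Bollob\'as, Lee and Narayanan \cite{BBLN} give conditions under which one colour takes over. The operator $C_n$ treats the two directions unequally, so symmetry does not locate $p_c$. We have to show that symmetry is restored at this level, and then control the nonlinear behaviour around it.

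Section 2 recalls the reduction to binary sequences. Sections 3, 4 and 5 treat the three questions in turn.

\section{$LULU$-operators on binary sequences}

With $J$ ranging over the intervals of $n+1$ integers that contain $i$,
\[
(L_nx)_i=\max_J\min_{j\in J}x_j,\qquad (U_nx)_i=\min_J\max_{j\in J}x_j.
\]
These operators are increasing and commute with thresholding. Hence
\[
\phi_S(p)=P((SX)_0=0)
\]
when the $X_i$ are independent bits with $P(X_i=0)=p$. We put $q=1-p$. A {\it run} is a maximal constant interval, and its value is its {\it colour}. The operator $U_k$ turns every $0$-run of length at most $k$ into ones, and $L_k$ turns every $1$-run of length at most $k$ into zeros. Runs merge but never split.

We call each factor a {\it step}, and the two steps $U_n,L_n$ of $C_n$ the $n$th {\it stage}. After stage $n$ all runs are longer than $n$. The dual operator $U_nL_n\cdots U_1L_1$ has transfer $1-\phi_{C_n}(1-p)$ and needs no separate treatment.

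The coefficient of $z^\ell$ in a power series $W$ is written $W[\ell]$. The letters $c,C$ denote positive constants that may change from line to line.

\section{The output distribution of arbitrary $LULU$-operators}

\begin{theorem}\label{rec}
Let $S$ be a composition of $r$ operators $L_k,U_k$ with $k\le n$. Start with
\[
(A,B,u,v,\phi)=\Big(\frac{pz}{1-pz},\ \frac{qz}{1-qz},\ p,\ q,\ p\Big).
\]
Take the factors in the order in which they act, and replace this tuple by
\begin{align*}
\Big(A-D,\ \frac B{1-DB},\ u-vD(1),\ v,\ \phi-v^2D'(1)\Big)&\quad\text{for $U_k$, where }D=\sum_{\ell\le k}A[\ell]z^\ell,\\
\Big(\frac A{1-DA},\ B-D,\ u,\ v-uD(1),\ \phi+u^2D'(1)\Big)&\quad\text{for $L_k$, where }D=\sum_{\ell\le k}B[\ell]z^\ell.
\end{align*}
The final value of $\phi$ is $\phi_S(p)$. The calculation takes $O(rn^2)$ additions and multiplications in $\mathbb Z[p]$, on polynomials whose degrees and coefficient bit lengths are $O(rn)$.
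\end{theorem}

\begin{proof}
Let $0<p<1$, and put $\hat A=vA/u$ and $\hat B=uB/v$. We follow the current sequence on a half-line $(\tau,\infty)$, counting its first run only from $\tau+1$. Initially $\tau=0$. If at a step $U_k$ this first run is a $0$-run of length at most $k$, we add its length to $\tau$. The rule for $L_k$ is dual.

We claim that, given the successive values of $\tau$ and of the colour at $\tau+1$, the run lengths on $(\tau,\infty)$ are independent. Their probability generating functions are $\hat A$ for $0$-runs and $\hat B$ for $1$-runs, and both laws have unbounded support.

This holds initially. At a step $U_k$ a $0$-run survives with probability $u^*/u>0$, where $u^*=u-vD(1)$. A survivor has generating function $v(A-D)/u^*$. A new $1$-run consists of an old one followed by pairs (short $0$-run, $1$-run), up to the next survivor. So the new lengths are independent, and a new $1$-run has generating function
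\[
\frac{u^*}u\,\hat B\sum_{j\ge0}\Big(\frac vuD\hat B\Big)^j=\frac{u^*}v\,\frac B{1-DB}.
\]
The step $L_k$ is dual, and the claim follows.

Next, $\phi=v^2A'(1)$ and $1-\phi=u^2B'(1)$ at all times. Both hold initially. At a step $U_k$ the first is plainly preserved. For the second, differentiate $1/B^*=1/B-D$, where $B^*$ is the new series, and use $B(1)=v/u$ and $B^*(1)=v/u^*$. The mean run lengths are therefore $\phi/(uv)$ and $(1-\phi)/(uv)$. The law of large numbers and stationarity give
\begin{equation}\label{dens}
\phi=P((SX)_0=0),\qquad \rho:=uv=P((SX)_0=0,\ (SX)_1=1).
\end{equation}

The series are needed only modulo $z^{n+1}$, so a step costs $O(n^2)$ operations. Each of $A[\ell],B[\ell]$ is the total probability of a set of binary words of length $\ell$, namely those which merge into one run. This gives the bounds on degrees and coefficients.
\end{proof}

For $C_n$ each $D$ is a monomial, say $a_kz^k$ at $U_k$ and $b_kz^k$ at $L_k$. A subscript $k$ on the other quantities refers to their value after stage $k$, and $k-\frac12$ to their value after $U_k$. In particular $\phi_n=\phi_{C_n}$.

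\begin{corollary}\label{cor}
We have $u_k=u_{k-1}-a_kv_{k-1}$, $\ v_k=v_{k-1}-b_ku_k$ and
\[
\phi_{C_n}(p)=p+\sum_{k=1}^nk\,(b_ku_k^2-a_kv_{k-1}^2).
\]
\end{corollary}

\noindent\textbf{Example.} We find $b_2u_2^2=p^4q^2(p+p^2q)^2$ and $a_2v_1^2=p^2q^2(1-p^2)^2$. These are $G_4$ and $G_3$ of \cite{ABRW}. If instead $U_n$ acts first, it leaves $u=p^{n+1}$ and $B\equiv qz+q^2(z^2+\dots+z^n)$ modulo $z^{n+1}$. One more step gives the known formula
\[
\phi_{L_nU_n}=(n+1)p^{n+1}-np^{n+2}+p^{2n+2}\big(q+\tfrac12(n-1)(n+2)q^2\big).
\]

\section{The degree of robustness of $C_n$}

In accordance with \cite[Corollary 4]{ABRW}, the {\it lower order of robustness} $r_n^-$ of $C_n$ is the multiplicity of $0$ as a root of $\phi_n$. The {\it upper order} $r_n^+$ is the multiplicity of $1$ as a root of $\phi_n-1$.

Let $s(k)$ be the number of odd entries in the first $k$ rows of Pascal's triangle. Thus $s(0)=0$, $s(1)=1$ and $s(k)=2s(\lfloor k/2\rfloor)+s(\lceil k/2\rceil)$. The next values are $3,5,9,11,15,19,27$. We need the known identity (see \cite{HJT})
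\begin{equation}\label{max}
s(k)=\max\{2s(i)+s(j):\ i+j=k,\ 1\le i\le j\}\qquad(k\ge2).
\end{equation}
For completeness, $s(i+j)\ge2s(i)+s(j)$ is an equality if $i=0$ or $i=j$. For $0<i<j$, let $i_0\le i_1$ and $j_0\le j_1$ be the rounded halves of $i$ and $j$. Then $s(i+j)=2s(i_0+j_0)+s(i_1+j_1)$ unless $i,j$ are both odd, in which case $s(i+j)\ge s(i_0+j_1)+s(i_1+j_0)+s(i_0+j_0)$. Induction on $i+j$ finishes both cases.

\begin{definition}
The word $0$ is a {\bf $0$-cluster}, and if $w,w'$ are $0$-clusters then so is $w1^jw'$ for $0\le j<\min(|w|,|w'|)$. The word $1$ is a {\bf $1$-cluster}, and if $w,w'$ are $1$-clusters then so is $w0^jw'$ for $0\le j\le\min(|w|,|w'|)$. The {\bf weight} of a cluster is the number of letters of its own colour. A cluster placed on an interval {\bf fits} $x$ if $x$ agrees with it at these letters.
\end{definition}

\begin{lemma}\label{cluster}
\begin{itemize}
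\item[a)] Every finite run of $C_nx$ is the interval of a cluster of its colour that fits $x$. Conversely, if a cluster of length greater than $n$ fits $x$, then $C_nx$ has the colour of the cluster at both its ends.
\item[b)] The greatest length of a cluster of weight $k$ is $s(k)$ for colour $1$, and $(s(k)+1)/2$ for colour $0$.
\item[c)] There are at most $106^k$ ways to choose a cluster of given colour and weight $k$ and place it over the origin.
\end{itemize}
\end{lemma}

\begin{proof}
a) The step $U_k$ joins $1$-runs of length at least $k$ across gaps of length $k$. The step $L_k$ joins $0$-runs of length at least $k+1$ across gaps of length $k$. This gives the first statement.

For the converse, let a $0$-cluster $w$ fit $x$. We show by induction that its ends stay $0$ until just before $U_{|w|}$, and that its whole interval is then $0$. Let $w$ be built from $w',w''$ with $|w'|\le|w''|$. Just before $U_{|w'|}$, the interval of $w'$ and the nearer end of $w''$ are $0$. So is the gap between them, which is too short to contain a $1$-run. From then on these sites belong to one run. Hence just before $U_{|w''|}$ the whole interval is $0$, and it stays so until $U_{|w|}$. For $1$-clusters use $L$ in place of $U$.

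b) The greatest length $\ell(k)$ of a $1$-cluster satisfies (\ref{max}), and so does $2\ell(k)-1$ for $0$-clusters.

c) By b) the length is at most $k^2$. So the number $N_k$ of clusters satisfies $N_k\le\sum_{i+j=k}2\min(i,j)^2N_iN_j$. Since $64\sum i^{-2}<106$, induction gives $N_k\le106^{k-1}k^{-4}$.
\end{proof}

\begin{theorem}\label{rob}
For all $n\ge1$,
\[
r_n^-=\min\{k:s(k)\ge2n+1\},\qquad r_n^+=\min\{k:s(k)\ge n+1\}.
\]
Both lie between $cn^d$ and $Cn^d$, where $d=\log_32$.
\end{theorem}

\begin{proof}
The polynomial $\phi_n$ is a sum of terms $p^iq^j$, one for each input on the window that has output $0$. So $r_n^-$ is the least number of zeros in a sequence $x$ with $(C_nx)_0=0$. By Lemma \ref{cluster}a) this is the least weight of a $0$-cluster longer than $n$. Dually, $r_n^+$ is the least weight of a $1$-cluster longer than $n$. Now use Lemma \ref{cluster}b) and $s(2^j)=3^j$.
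\end{proof}

For $n=1,\dots,6$ this gives $2,3,4,4,5,6$ and $2,2,3,3,4,4$, as in \cite{ABRW}. The median $M_n$ has both orders equal to $n+1$, so $C_n$ falls behind it by a power of $n$.

\section{The output distribution of $C_n$ for large $n$}

This section leads to Theorem \ref{main}. In 5.1 and 5.2 we find a level $p_c$ at which neither colour takes over. In 5.3 we prove a maximum principle, which will force the two colours to behave alike at that level. In 5.4 and 5.5 we study the recursion near the symmetric state.

To define $\lambda$, let $F,f$ be the functions of the linear sieve. They are the continuous functions with $F(t)=2e^\gamma/t$ and $f(t)=0$ for $0<t\le2$, where $\gamma$ is Euler's constant, and
\[
(tF(t))'=f(t-1),\qquad (tf(t))'=F(t-1)\qquad(t>2).
\]
It is classical that $F$ is nonincreasing, that $f$ is nondecreasing, and that both are $1+O(e^{-t})$ as $t\to\infty$ \cite[Chapter 8]{HR}. Put $f(0)=0$ and
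\[
\kappa(t)=\tfrac12e^{-\gamma}\,t\,\big(F(t)-f(t-1)\big)\quad(t\ge1),\qquad
\hat\kappa(\mu)=\int_1^\infty\kappa(t)t^{-\mu-1}dt.
\]
Then $\kappa=1$ on $[1,3]$ and $\kappa'(t)=-\frac12e^{-\gamma}tf'(t-1)\le0$. Both $\kappa$ and $\kappa'$ decay exponentially. Hence $\hat\kappa(0)\ge\log3>1>\hat\kappa(1)$, and there is a unique $\lambda\in(0,1)$ with
\begin{equation}\label{lambda}
\hat\kappa(\lambda)=1.
\end{equation}
The Laplace transform of $\kappa(t)/t$ is $\sinh{\rm E}_1(\xi)-e^{-\xi}(\cosh{\rm E}_1(\xi)-1)$, with ${\rm E}_1$ the exponential integral. Its Mellin transform turns (\ref{lambda}) into equation (34) of \cite{BD}, whose root is calculated there as $0.3993835\ldots$. Our proofs do not use the numerical value.

\subsection{Monotonicity of the renewal sequences}

Let $\alpha_n=a_nv_{n-1}/u_{n-1}$ and $\beta_n=b_nu_n/v_{n-1}$. These are the probabilities that a $0$-run is removed by $U_n$ and that a $1$-run is removed by $L_n$. Thus $u_n=(1-\alpha_n)u_{n-1}$ and $v_n=(1-\beta_n)v_{n-1}$. Since all runs are longer than $n$, we have $\rho_n\le1/(2n+2)$. Put
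\[
\cA=\frac{\hat A}{1-AB},\qquad \cB=\frac{\hat B}{1-AB},\qquad \cH=\frac{AB}{1-AB}.
\]
With $\alpha=\alpha_n$, and a star marking new values, the step $U_n$ reads
\begin{equation}\label{hat}
\hat A^*=\frac{\hat A-\alpha z^n}{1-\alpha},\qquad \hat B^*=\frac{(1-\alpha)\hat B}{1-\alpha z^n\hat B},\qquad \rho^*=(1-\alpha)\rho.
\end{equation}
Since $1-A^*B^*=(1-AB)/(1-\alpha z^n\hat B)$, it follows that
\begin{equation}\label{lin}
\cB^*=(1-\alpha)\cB,\qquad \cH^*=\cH-\alpha z^n\cB,\qquad (1-\alpha)\cA^*=\cA-\alpha z^n(1+\cH+\cH^*).
\end{equation}
For $L_n$, exchange the colours and use $\beta_n$.

\begin{lemma}\label{mono}
Let $0<p<1$.
\begin{itemize}
\item[a)] After every step the coefficients of $\cA$ and $\cB$ are nonincreasing from the lowest term on, and those of $\cH$ are nondecreasing. All three are eventually equal to $\rho$.
\item[b)] No step increases $\cH[\ell]/\rho$.
\item[c)] The sequences $a_n,b_n$ are nonincreasing, and $a_nb_n\le3/n^2$.
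\end{itemize}
\end{lemma}

\begin{proof}
Initially the coefficients of $z$ in $\cA,\cB,\cH$ are $q,p,0$, and all later ones are $pq$. Consider $U_n$, and let $j$ be the lowest degree in $\cB$. The coefficients of $\cH^*$ vanish up to degree $n+j$, and by (\ref{lin}) they are nondecreasing from there on. The rest of a) now follows from (\ref{lin}). For $\ell\ge n+j$ we have $\cB[\ell-n]\ge\rho\ge\cH[\ell]$, so $\cH^*[\ell]\le(1-\alpha)\cH[\ell]$. This gives b). The step $L_n$ is dual.

For $m<\ell\le3m+2$, no merger after stage $m$ produces a run of length $\ell$. So $A_m[\ell]=a_\ell$ and $B_m[\ell]=b_\ell$. In these degrees $\cA_m,\cB_m$ agree with $\hat A_m,\hat B_m$, and a) gives the monotonicity in c). With $m=\lfloor n/3\rfloor$ we then get $(n-m)^2a_nb_n\le A_m(1)B_m(1)=1$.
\end{proof}

\subsection{The critical level}

The next lemma is a block argument of the kind used in \cite[Section 4]{BBLN}. Counting clusters gives the exponent $d$.

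\begin{lemma}\label{crit}
There are absolute constants $\eps_0,c,C>0$ with the following properties.
\begin{itemize}
\item[a)] If $n\rho_n(p)<\eps_0$ for some $n\ge1$, then one of the sequences $\phi_m(p)$, $1-\phi_m(p)$ is at most $C\exp(-c(m/n)^d)$ for all $m$.
\item[b)] There is $p_c\in(0,1)$ such that $n\rho_n(p_c)\ge\eps_0$ for all $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $\tau$ from the proof of Theorem \ref{rec}. The colour at $\tau+1$ is a Markov chain. It switches from $0$ to $1$ at $U_k$ with probability $\alpha_k$, and from $1$ to $0$ at $L_k$ with probability $\beta_k$. A switch at stage $k$ adds $k$ to $\tau$. The probability of a switch at $U_k$ whose successor occurs at $L_j$ is at most
\[
\alpha_k\frac{v_{j-1}}{v_{k-1}}\beta_j=a_kb_j\frac{u_j}{u_{k-1}}\le a_kb_k\le\frac3{k^2}.
\]
So the expected number of switches in the stages $m\le k<2m$ is at most $8$. Summing over $m=1,2,4,\dots$ gives $\mathbb E\tau_n\le32n$.

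Divide $\mathbb Z$ into blocks of length $Kn$, with $K\ge2$. Call a block {\it $i$-good} if $C_nx=i$ on it for every binary $x$ that agrees with $X$ on it and on its two neighbours. Let $\pi_i$ be the probability of this event. It is a polynomial in $p$.

Suppose that $1-\pi_1<212^{-3}$. Let $x'$ be the indicator of the union of the $1$-good blocks. Then $C_nX\ge x'=C_nx'$, so $C_mX\ge C_mx'$ for $m\ge n$. On $x'$ the operator $C_m$ acts as $C_{\lfloor m/(Kn)\rfloor}$ acts on the sequence of blocks. Zeros outside the window may be replaced by ones. So if $(C_mx')_0=0$, Lemma \ref{cluster} yields a fitting $0$-cluster of blocks over the origin, of weight $k\ge c(m/n)^d$. Any $k$ given blocks all fail to be $1$-good with probability at most $(1-\pi_1)^{k/3}$. By Lemma \ref{cluster}c),
\begin{equation}\label{peierls}
\phi_m\le\sum_{k\ge c(m/n)^d}2^{-k}.
\end{equation}
If $1-\pi_0<212^{-3}$, the same bound holds for $1-\phi_m$.

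Now start $\tau$ and its mirror image $\tau'$ from the outer ends of three consecutive blocks, and suppose $\tau_n,\tau_n'\le Kn$. Let $x$ agree with $X$ on these blocks. After each step the two filtered sequences agree on the interval left between the two markers. Indeed, a maximal constant string in that interval is a run of both sequences, or is too long to be removed, or is not of the colour being removed, or is cut off by a marker. Thus the middle block is good if $C_nX$ is constant on it. Also, the goodness of a block is independent of that of the third block to its right. By (\ref{dens}) and Markov's inequality,
\[
\pi_0+\pi_1\ge1-64/K-2Kn\rho_n,\qquad \pi_0\pi_1\le8Kn\rho_n.
\]
Fix $K$ large and then $\eps_0$ small. Then $n\rho_n<\eps_0$ forces $1-\pi_i<212^{-3}$ for one $i$, which proves a).

Let $O_i$ be the set of $p\in[0,1]$ for which $1-\pi_i<212^{-3}$ for some $n$. These sets are open, with $0\in O_1$ and $1\in O_0$, and they are disjoint by (\ref{peierls}). Any $p_c$ outside their union satisfies b).
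\end{proof}

We fix such a $p_c$. Theorem \ref{main} will show that it is unique.

\subsection{A maximum principle}

Call $p$ {\it balanced up to $T$} if $n\rho_n\ge\eps_0$ for $1\le n\le T$. We measure the asymmetry by
\[
g_n=\log(v_n/u_n),\qquad \Delta_n=\cA_n-\cB_n.
\]
The series $\Delta_n$ is a polynomial, and l'H\^opital's rule gives $\Delta_n(1)=1-2\phi_n$.

\begin{lemma}\label{apriori}
If $p$ is balanced up to $T$, the following hold for $1\le n\le T$, with absolute constants.
\begin{itemize}
\item[a)] $\alpha_n,\beta_n\le C/n$, and both $g_n-g_{n-1}$ and $\Delta_{n-1}[n]$ equal $\alpha_n-\beta_n+O(n^{-2})$.
\item[b)] Each of $\cA_n[\ell],\cB_n[\ell],\cH_n[\ell]$ equals $\rho_n+O(n^{-1}e^{-\ell/n})$.
\item[c)] For $\ell>n$ we have $\Delta_n[\ell]-\Delta_{n-1}[\ell]=k_{n,\ell}\,\Delta_{n-1}[n]+O(n^{-3})$, where $0\le k_{n,\ell}\le C/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The lowest coefficients of $\cA_n$ and $\cB_n$ are at least $\rho_n$, and their product is $a_{n+1}b_{n+1}$. By Lemma \ref{mono}, all coefficients of the three series are therefore $O(1/n)$. Moreover $(1-\alpha_n)(1-\beta_n)=\rho_n/\rho_{n-1}\ge2\eps_0$. This gives a). Expanding (\ref{lin}) gives c), with $k_{n,\ell}=\cA_{n-1}[\ell]+\cB_{n-1}[\ell]-2\cH_{n-1}[\ell-n]$. This is nonnegative by Lemma \ref{mono}a).

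Let $m_n(\ell)$ be the largest absolute deviation from $\rho_n$ in b). Subtracting from (\ref{lin}) its limit as $\ell\to\infty$, we get
\[
m_n(\ell)\le m_{n-1}(\ell)+\frac Cn\max_{0\le i\le4}m_{n-1}(\ell-in)\qquad(\ell>4n).
\]
From $n-1$ to $n$, the function $n^{-1}e^{-\ell/n}$ gains the factor $(1-1/n)e^{\ell/(n(n-1))}$. So for a large constant $M$, a bound by a multiple of this function propagates in the range $\ell\ge Mn$. For $\ell<Mn$ use $m_n=O(1/n)$. The induction starts because $m_1(\ell)=0$ for $\ell\ge6$.
\end{proof}

\begin{lemma}\label{record}
Consider a sequence of pairs $(p,T)$ with $T\to\infty$. Suppose that, for every fixed $K$, eventually $p$ is balanced up to $KT$, and
\[
\max_{T/K\le m\le T}g_m\le g_T+o(1).
\]
Then $\sum_{T<n\le KT}|\alpha_n-\beta_n|\to0$ for every fixed $K$. The same holds with $-g$ in place of $g$.
\end{lemma}

\begin{proof}
Fix $\ell>T$ and put $\psi_m=1-\cH_m[\ell-m]/\rho_m$ for $m\le T$. Then $\psi_0=0$, the differences $\nu_m=\psi_m-\psi_{m-1}$ are nonnegative by Lemma \ref{mono}, and $\psi_m\le Ce^{-T/m}$ by Lemma \ref{apriori}b). In particular $\sum_m\nu_m(T/m)^j$ is bounded for each fixed $j$.

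The series $u\cA/v$ is unchanged by $L_m$, and $U_m$ subtracts $a_mz^m(1+\cH_{m-1}+\cH_{m-1/2})$ from it. Also $u_{m-1}^2-u_m^2=a_m(\rho_{m-1}+\rho_{m-1/2})$. By Lemma \ref{mono}a) and b),
\[
e^{-g_T}\cA_T[\ell]=u_T^2+\sum_{m=1}^T(u_{m-1}^2-u_m^2)\,\psi_m'\qquad\text{with }\psi_{m-1}\le\psi_m'\le\psi_m.
\]
A formula of the same form, with $v$ for $u$, holds for $e^{g_T}\cB_T[\ell]$. We have $e^{g_T}u_m^2=\rho_me^{g_T-g_m}$ and $e^{|g_T-g_{m-1}|}\le C(T/m)^C$. So replacing $\psi_m'$ by $\psi_m$ changes $\cA_T[\ell]$ and $\cB_T[\ell]$ by $O(T^{-2})$. Summation by parts now gives
\[
\Delta_T[\ell]=2\sum_{m=1}^T\nu_m\,\rho_{m-1}\sinh(g_T-g_{m-1})+O(T^{-2}).
\]
The terms with $m-1<T/K$ contribute $O(1/(KT))$. Hence the hypothesis gives $\Delta_T[\ell]\ge-o(1/T)$, uniformly in $\ell$.

Apply Gronwall's inequality to the largest negative part in Lemma \ref{apriori}c). For each fixed $K$, uniformly for $T\le n<m\le KT$ and $\ell>n$, we obtain
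\[
\Delta_n[\ell]\ge-o(1/T),\qquad \alpha_m-\beta_m\ge\Delta_n[m]-o(1/T).
\]
Corollary \ref{cor} gives $\Delta_m(1)-\Delta_{m-1}(1)=2m\rho_{m-1}(\alpha_m-\beta_m)+O(m^{-2})$. So for fixed $M$ and $T\le n\le KT$, using Lemma \ref{apriori}b) for the tail of $\Delta_n$,
\begin{equation}\label{grow}
\Delta_{Mn}(1)-\Delta_n(1)\ge2\eps_0\sum_{n<m\le Mn}|\alpha_m-\beta_m|-o(1)\ge2\eps_0\big(\Delta_n(1)-Ce^{-M}\big)-o(1).
\end{equation}
Suppose $\Delta_{KT}(1)\ge\eps>0$ along a subsequence. Choose $M$ with $Ce^{-M}\le\eps/4$. For each fixed $i$, (\ref{grow}) eventually gives $\Delta_{M^iKT}(1)\ge\eps+i\eps_0\eps$. This contradicts $\Delta_n(1)\le1$. Thus $\Delta_{KT}(1)\le o(1)$, while $\Delta_T(1)\ge-o(1)$ by the coefficient bounds. The first inequality in (\ref{grow}) finishes the proof. For $-g$, reverse the signs.
\end{proof}

\subsection{Linearization at the symmetric state}

Put $\|W\|_n=n\sup_\ell(1+\ell/n)^4|W[\ell]|$, and let $W_{>n}$ be the part of $W$ of degree above $n$. Directly from the definition,
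\begin{gather*}
\|VW\|_n\le C\|V\|_n\|W\|_n,\qquad \|z^nW\|_n+|W(1)|\le C\|W\|_n,\qquad \|W\|_n\le2\|W\|_{n-1},\\
\|W_{>n}\|_n\le16(m/n)^3\|W\|_m\qquad(m\le n).
\end{gather*}
Our reference series are
\[
\Gamma_n=\exp\Big(-\sum_{k>n}\frac{z^k}k\Big),\qquad \Omega_n=\frac{1-z^n}{\Gamma_{n-1}}.
\]
Let $\omega_\pm=\frac12e^{-\gamma}(f\pm F)$ on $[1,\infty)$, and $\omega_\pm=0$ elsewhere.

\begin{lemma}\label{gamma}
Uniformly for $\ell>n$, we have $\Gamma_n^{\mp1}[\ell]=n^{-1}\omega_\pm(\ell/n)+O(n^{-2})$. The $\ell$th coefficients of $\Gamma_n-1$, $\ n^{-1}\Gamma_n/(1-z)$ and $\Omega_n-1+z^n$ are $O(n^{-1}e^{-\ell/n})$.
\end{lemma}

\begin{proof}
Differentiation gives $\ell\,\Gamma_n^{\mp1}[\ell]=\pm(1+\sum_{n<j<\ell-n}\Gamma_n^{\mp1}[j])$, while $t\omega_\pm(t)=\pm(1+\int_0^{t-1}\omega_\pm)$. The $\omega_\pm$ have bounded variation. So the error $e(\ell)$ satisfies $\ell|e(\ell)|\le C/n+\sum_{n<j<\ell-n}|e(j)|$, and induction gives $|e(\ell)|\le Cn^{-2}$.

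The series $W=(\Gamma_n/(1-z))^{\pm1}$ satisfy $\ell W[\ell]=\pm\sum_{i=1}^nW[\ell-i]$. For the upper sign this gives $0\le W[\ell]\le1$. For the lower sign the sum telescopes to a difference of coefficients of $\Gamma_n^{-1}$, so $W[\ell]=O(n^{-2})$ for $\ell>n+1$. Since $en/\ell<1$ for $\ell>3n$, induction improves both bounds by a factor $Ce^{-\ell/n}$. The first bound also controls $\Gamma_n$, because $z\Gamma_n'=-z^{n+1}\Gamma_n/(1-z)$. The second controls $\Omega_n$, by summing $n$ consecutive coefficients.
\end{proof}

We now use the transformation of \cite{GM}, once for each colour:
\[
Y_n^+=\Gamma_n\frac{1+\hat A_n}{1-\hat A_n},\qquad Y_n^-=\Gamma_n\frac{1+\hat B_n}{1-\hat B_n},\qquad y_n^\pm=Y_n^\pm-1.
\]
The series $y_n^\pm$ have only terms of degree above $n$. For any such pair write $|y_n|=\max_\pm\|y_n^\pm\|_n$, and put
\[
\delta_n=\tfrac n2(y_{n-1}^+-y_{n-1}^-)[n],\qquad \sigma_n=\tfrac n2(y_{n-1}^++y_{n-1}^-)[n].
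\]
We have $y_{n-1}^+[n]=2\alpha_n-1/n$ and $y_{n-1}^-[n]=2\beta_n/(1-\alpha_n)-1/n$. So if $\alpha_n,\beta_n=O(1/n)$, then
\begin{equation}\label{ds}
\delta_n=n(\alpha_n-\beta_n)+O(1/n),\qquad \sigma_n=n(\alpha_n+\beta_n)-1+O(1/n).
\end{equation}
Finally let $E=(1+\hat A)(1+\hat B)/(1-AB)=1+2\cH+\cA+\cB$. Then
\begin{equation}\label{YE}
Y_n^\pm=\frac{\Gamma_nE_n}{1\mp\Delta_n},\qquad \Gamma_nE_n=\frac{2Y_n^+Y_n^-}{Y_n^++Y_n^-},\qquad \Delta_n=\frac{Y_n^+-Y_n^-}{Y_n^++Y_n^-}.
\end{equation}
Fix $\theta$ with $\lambda<\theta<1$.

\begin{lemma}\label{expand}
On any fixed ball $|y_{n-1}|\le M$ of complex pairs, and for large $n$, stage $n$ defines a holomorphic map $y_{n-1}\mapsto y_n$. For $\ell>n$,
\begin{equation}\label{step}
y_n^\pm[\ell]=y_{n-1}^\pm[\ell]\pm\delta_n\frac{\kappa(\ell/n)}{n\ell}+\frac1nQ_n^\pm[\ell]+R_n^\pm[\ell],
\end{equation}
where
\begin{gather*}
Q_n^\pm=-\sigma_nz^ny_{n-1}^\pm\pm\tfrac12\delta_n\Omega_n\big(2y_{n-1}^\pm+(y_{n-1}^\pm)^2\big),\\
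|R_n^\pm[\ell]|\le C_M\big(n^{-2-\theta}(1+\ell/n)^{-4}+n^{-2}\mathbf 1_{\ell=2n}\big).
\end{gather*}
\end{lemma}

\begin{proof}
By (\ref{hat}), a step with removal probability $a$ acts by
\[
Y\mapsto\frac{2Y-a(1+z^n)(Y\pm\Gamma_{n-1})}{2-a(1-z^n)\mp a\Omega_nY}
=Y-az^nY\pm\frac a2\big(\Omega_nY^2-(1+z^n)\Gamma_{n-1}\big)+\cdots.
\]
The upper sign belongs to the colour being removed, and the lower sign to the other colour. A stage consists of two such steps, followed by multiplication by $\Gamma_n/\Gamma_{n-1}=e^{z^n/n}$.

Expand in $\alpha_n,\beta_n,1/n$, which are all $O(1/n)$. Do this in the algebra of expressions $V(z^n)+W$, normed by $\sum_i(1+i)^4|V[i]|+\|W\|_n$. There $Y,\Gamma_{n-1},\Omega_n$ are bounded, with $V$-parts $1,1,1-z^n$. The denominators are $2+O(1/n)$, so the expansion converges. In the terms of second order $V$ has degree at most two, and the higher terms have total norm $O(n^{-3})$. Both fit into $R_n^\pm$.

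In the first order terms use (\ref{ds}). By Lemma \ref{gamma}, for $\ell>n$,
\[
\tfrac12\big(\Omega_n-(1+z^n)\Gamma_{n-1}\big)[\ell]=\frac{\kappa(\ell/n)}\ell+O\big(\min(n^{-2},n^{-1}e^{-\ell/n})\big).
\]
This error has norm $O(n^{-\theta})$, and (\ref{step}) follows.
\end{proof}

Summing (\ref{step}) from a stage $N$ gives
\begin{equation}\label{sum}
y_n^\pm[\ell]=\pm\frac1\ell\sum_{N<m\le n}\frac{\delta_m}m\,\kappa(\ell/m)+Z_n^\pm[\ell]\qquad(\ell>n\ge N),
\end{equation}
where $Z_n=(y_N+\sum_{N<m\le n}(Q_m/m+R_m))_{>n}$. As long as $|y_m|\le1$ for $N\le m<n$,
\begin{equation}\label{Z}
|Z_n|\le C\Big((N/n)^3|y_N|+n^{-\theta}+\max_{N\le m<n}(m/n)^2|y_m|^2\Big).
\end{equation}
Equation (\ref{sum}) is linear in $(y,Z)$. So the next lemma also applies to differences of solutions and to their Taylor coefficients in $p$.

\begin{lemma}\label{volterra}
There are constants $\eta\in(0,\lambda)$ and $C$ with the following property. Let $y_n,Z_n$ be any pairs of series that satisfy (\ref{sum}), and put
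\[
\zeta_n=|Z_n|+\frac1n\max_{N\le m<n}|y_m|,\qquad e_n=\max_{N\le m\le n}(m/n)^\eta\zeta_m.
\]
Then there are numbers $\Lambda_n$, real for real data, with $\Lambda_N=0$ and
\[
|\Lambda_{n+1}-\Lambda_n|\le C\zeta_nn^{-1-\lambda},\qquad
|\delta_{n+1}-\Lambda_nn^\lambda|\le Ce_n,\qquad
|y_n|\le C(|\Lambda_n|n^\lambda+e_n).
\]
\end{lemma}

\begin{proof}
From (\ref{sum}) we get
\begin{equation}\label{ybound}
|y_n|\le|Z_n|+C\sum_{N<m\le n}(m/n)^3|\delta_m|/m.
\end{equation}
Put $\delta(t)=\delta_{n+1}$ for $n\le t<n+1$. Take $\ell=n+1$ in (\ref{sum}) and replace the sum by an integral. Both partial derivatives of $\kappa(t/\xi)/\xi$ are $O(t^{-2})$ for $\xi\le t$. Hence
\begin{equation}\label{renew}
\delta(t)=\Theta(t)+\int_N^t\kappa(t/\xi)\,\delta(\xi)\frac{d\xi}\xi,
\end{equation}
where $\Theta(t)=\frac{n+1}2(Z_n^+-Z_n^-)[n+1]+O(n^{-1}\max_{N\le m\le n}|y_m|)$. By (\ref{ybound}), $\Theta(t)=O(\zeta_n)$.

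This is a renewal equation in $\log t$. Since $-d\kappa$ is a probability measure, $\chi(\mu)=-\int t^{-\mu}d\kappa(t)$ satisfies $|\chi(\mu)|\le\chi({\rm Re}\,\mu)$. Integration by parts gives
\[
\mu(1-\hat\kappa(\mu))=\mu-1+\chi(\mu).
\]
On a line ${\rm Re}\,\mu=b\in(0,\lambda)$ we have $|\chi(\mu)|\le\chi(b)<1-b\le|\mu-1|$. By Rouch\'e's theorem, $\lambda$ is the only zero of $1-\hat\kappa$ in the right half-plane, and it is simple. There is no zero on the imaginary axis, because $\hat\kappa(0)>1$ and $|\mu-1|>1$ at its other points. Moreover $\hat\kappa$ is entire and is $O(1/|\mu|)$ for ${\rm Re}\,\mu\ge-1$. So for small $\eta$ there is no further zero with ${\rm Re}\,\mu\ge-2\eta$.

The resolvent kernel of (\ref{renew}) has transform $\hat\kappa+\hat\kappa^2/(1-\hat\kappa)$. Shift the inversion contour for the second term to ${\rm Re}\,\mu=-2\eta$. This shows that the resolvent is $c_0t^\lambda+O(t^{-2\eta})$. The first two estimates follow, with $\Lambda_n=c_0\int_N^n\Theta(\xi)\xi^{-1-\lambda}d\xi$. They imply $|\delta_{m+1}|\le|\Lambda_n|m^\lambda+C(n/m)^\eta e_n$ for $N\le m\le n$, and (\ref{ybound}) gives the third.
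\end{proof}

\subsection{The recursion at and near the critical level}

\begin{lemma}\label{stable}
At $p=p_c$ we have $|y_n|=O(n^{-\eta})$ as $n\to\infty$. In particular $\phi_n(p_c)\to\frac12$.
\end{lemma}

\begin{proof}
{\it Step 1: $\liminf|y_n|=0$.} There is a sequence $T\to\infty$ to which Lemma \ref{record} applies. Indeed, if there is none for $g$, then for some $j$ every large $T$ has an $m\in[T/j,T)$ with $g_m>g_T+1/j$. Iterating gives $g_T\to-\infty$, and then $-g$ attains its running maximum infinitely often. We may therefore let $K\to\infty$ so slowly that $\sum_{T<n\le K^2T}|\alpha_n-\beta_n|\to0$. Put $N=KT$.

By (\ref{hat}), the step $U_n$ multiplies $E$ by
\[
\frac1{1-\alpha_n}\Big(1-\frac{\alpha_n(1+z^n)}{1+\hat A}\Big)\Big(1-\frac{\alpha_n(1+z^n)\hat B}{1+\hat B}\Big).
\]
For $0<z<1$ it changes $\hat A(z)$ and $\hat B(z)$ by $O(1/n)$. Together with the dual formula this gives, uniformly in $z$,
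\[
\log E_{n-1}(z)-\log E_n(z)=(\alpha_n+\beta_n)z^n+O(|\alpha_n-\beta_n|+n^{-2}).
\]
Take $z=e^{-\xi/N}$ with $\xi>0$ fixed. Then $E_{K^2T}(z)\to1$. By Lemma \ref{apriori}b), $E_T(z)=4\rho_T/(1-z)+O(1)\sim4\rho_TN/\xi$. Therefore
\[
\sum_{T<n\le K^2T}2\alpha_n\,(e^{-\xi n/N}-e^{-n/N})\longrightarrow-\log\xi.
\]
Here $\alpha_n=a_ne^{g_{n-1}}$, with $a_n$ nonincreasing and $g$ constant up to $o(1)$. By Helly's theorem, every subsequence of the functions $t\mapsto N\alpha_{\lceil tN\rceil}$ has a further subsequence with a nonincreasing limit $h(t)\le C/t$. It satisfies $\int_0^\infty2h(t)(e^{-\xi t}-e^{-t})dt=-\log\xi$. Differentiation in $\xi$ and uniqueness of Laplace transforms give $h(t)=1/(2t)$. By monotonicity the convergence is locally uniform. The same argument applies to $\beta_n$. Thus $\delta_n,\sigma_n\to0$ uniformly for $N\le n\le MN$, for each fixed $M$.

In this range $\hat A_n,\hat B_n$ have coefficients $O(1/N)$ and no terms of degree at most $N$. So the $y_n^\pm$, truncated at degree $MN$, have norm at most $C_M$. Apply (\ref{step}) to the truncations and sum over $N<n<\ell$. This gives
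\[
y_N^\pm[\ell]=y_{\ell-1}^\pm[\ell]+o(1/N)=o(1/N)\qquad(N<\ell\le MN).
\]
By (\ref{YE}), the coefficients of $\Gamma_NE_N-1$ and $\Delta_N$ are also $o(1/N)$ up to degree $MN$. By Lemmas \ref{apriori}b) and \ref{gamma} they are $O(N^{-1}e^{-\ell/(2N)})$ in all degrees. So both series tend to $0$ in norm, and (\ref{YE}) gives $|y_N|\to0$.

{\it Step 2: an estimate up to the exit from a small ball.} Fix a small $\eps>0$. Take $N$ from Step 1, so that $\eps'=|y_N|+N^{-\theta}\to0$. Let $T>N$ be such that $|y_n|\le\eps$ for $N\le n<T$. Then $|y_T|\le C\eps$ by (\ref{step}). Put
\[
w_n=\eps(n/T)^{2\lambda/3}+\eps'(N/n)^\eta,\qquad M=\max_{N\le n\le T}|y_n|/w_n.
\]
By (\ref{Z}) and Lemma \ref{volterra}, each of $\zeta_n$, $e_n$ and $|\Lambda_T-\Lambda_n|n^\lambda$ is at most $C(1+\eps M)w_n$. Also $e_T\le C(\eps'+\eps^2)$, so $|\Lambda_T|T^\lambda\le|\delta_{T+1}|+Ce_T\le C\eps$. The last estimate of Lemma \ref{volterra} gives $M\le C(1+\eps M)$. For small $\eps$ this means
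\begin{equation}\label{w}
|y_n|\le Cw_n\qquad(N\le n\le T).
\end{equation}
If for one such $N$ we have $|y_n|\le\eps$ for all $n\ge N$, then letting $T\to\infty$ proves the lemma.

{\it Step 3: there is no exit.} Otherwise each such $N$ has a first $T>N$ with $|y_T|>\eps$. By (\ref{Z}) and (\ref{w}), $\zeta_n\le C\eps'+C\eps^2(n/T)^{4\lambda/3}$. So Lemma \ref{volterra} gives
\[
\delta_{n+1}=\big(\Lambda_TT^\lambda+O(\eps^2)\big)(n/T)^\lambda+O(\eps'),\qquad |\Lambda_T|T^\lambda\ge c\eps.
\]
Taking $n=N$ shows that $T/N\to\infty$. By (\ref{ds}) and Lemma \ref{apriori}a), for each fixed $K$ the sequence $g$ is eventually monotone on $[T/K,T]$, while $\sum_{T/2<n\le T}|\alpha_n-\beta_n|\ge c\eps$. Along a subsequence the direction of monotonicity is fixed. This contradicts Lemma \ref{record} at $\lfloor T/2\rfloor$.
\end{proof}

\begin{lemma}\label{local}
There is $x_0>0$ such that, uniformly for complex $|x|\le x_0$,
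\[
\phi_n(p_c+xn^{-\lambda})\to\Phi(x),\qquad \delta_n(p_c+xn^{-\lambda})\to\delta^*(x).
\]
The limits are holomorphic, $\Phi-\frac12$ is odd, and $\delta^*(x)\ne0$ for $0<|x|\le x_0$.
\end{lemma}

\begin{proof}
{\it Step 1: a bound on shrinking discs.} The series $\Delta_N$ and $(1-z)E_N$ are polynomials in $z$ with coefficients rational in $p$. For large $N$, Lemma \ref{stable} and (\ref{YE}) therefore show that $y_N$ is holomorphic in $p$ near $p_c$, with values in the normed space. We claim that, for suitable $\eps,N,K$ and all $n\ge N$, $y_n$ is holomorphic and
\begin{equation}\label{disc}
|y_n(p_c+h)-y_n(p_c)|\le Kn^\lambda|h|\qquad\text{for }|h|\le h_n:=\eps n^{-\lambda}/K.
\end{equation}
Assume this at all stages from $N$ to $n-1$, and let $|h|\le h_n$. For $N<m\le n$ the change in $Q_m$ has norm at most $C(m^{-\eta}+Km^\lambda|h|)Km^\lambda|h|$. By Schwarz's lemma, the change in $R_m[\ell]$ is at most $2|h|/h_m$ times its bound in Lemma \ref{expand}. So the difference of the two solutions satisfies (\ref{sum}) with
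\[
\zeta_m\le C_N|h|m^{-3}+CKm^\lambda|h|\big(\eps^{-1}m^{-\eta}+\eps(m/n)^\lambda\big).
\]
Lemma \ref{volterra} bounds the left side of (\ref{disc}) by $n^\lambda|h|\,(C_N+CK(\eps^{-1}N^{-\eta}+\eps))$. Choosing $\eps$ small, then $N$ large, then $K$ large closes the induction.

{\it Step 2: convergence of Taylor coefficients.} Let a second subscript $j$ denote the coefficient of $h^j$. By Cauchy's estimate, $|y_{n,j}|\le h_n^{-j}$. Say that $W_n$ {\it has a profile of order $\mu$} if $\|W_n\|_n=O(n^\mu)$ and $n^{1-\mu}W_n[\ell]$ tends to a function of $t$ whenever $\ell>n\to\infty$ and $\ell/n\to t\in[1,\infty)$. We show by induction on $j\ge1$ that $y_{n,j}^\pm$ has a profile of order $j\lambda$.

The contributions to $Z_{n,j}$ from $y_N$, from the $R_m$, and from the terms of $Q_m$ that contain $y_{m-1,0}$ have norm $O(n^{j\lambda-\eta})$. This follows from Cauchy's estimate and Lemma \ref{stable}. For $j=1$ there are no other contributions. So in Lemma \ref{volterra} the numbers $\Lambda_n$ have a limit $\Lambda$, and $n^{-\lambda}\delta_{n,1}\to\Lambda$.

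For $j\ge2$ the remaining terms of $Q_{m,j}$ are formed from $y_{m-1,1},\dots,y_{m-1,j-1}$ by taking lowest coefficients, shifting by $m$, and multiplying with each other and with $\Omega_m$. The convolutions are Riemann sums. By Lemma \ref{gamma} and dominated convergence, $m^{1-j\lambda}Q_{m,j}[\ell]$ converges whenever $\ell/m$ tends to a non-integer greater than $1$. The sum over $m$ is again a dominated Riemann sum, so $Z_{n,j}^\pm$ has a profile of order $j\lambda$. In (\ref{renew}), $t^{-j\lambda}\Theta(t)$ therefore has a limit $b$, and $t^{-j\lambda}\delta(t)$ is bounded. The upper limit of $|t^{-j\lambda}\delta(t)-b/(1-\hat\kappa(j\lambda))|$ is at most $\hat\kappa(j\lambda)<1$ times itself, so it is zero.

In both cases $n^{-j\lambda}\delta_{n,j}$ converges, and (\ref{sum}) gives the profile of $y_{n,j}^\pm$. The formula for $Q_n^\pm$ and equation (\ref{sum}) are unchanged when the colours are exchanged. So the same induction shows that the profile of $y_{n,j}^-$ is $(-1)^j$ times that of $y_{n,j}^+$.

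Now sum the Taylor series for $|x|\le\eps/(2K)$. By (\ref{YE}), $\phi_n=Y_n^-(1)/(Y_n^+(1)+Y_n^-(1))$. This gives both limits and the symmetry of $\Phi$, with $\delta^*(x)=\Lambda x+O(x^2)$.

{\it Step 3: $\Lambda\ne0$.} Suppose $\Lambda=0$ and $|y_{n,1}|=O(n^\mu)$ with $\mu\le\lambda$. Then $\zeta_n=O(n^{\mu'})$, where $\mu'=\max(\mu-\eta,\lambda-\theta,-\eta)$. Summing the increments of $\Lambda_n$ from infinity in Lemma \ref{volterra} gives $|y_{n,1}|=O(n^{\mu'})$. After finitely many repetitions the exponent is negative, so $\phi_n'(p_c)\to0$. But every monotone Boolean function satisfies the Moore--Shannon inequality $pq\,\phi'\ge\phi(1-\phi)$ \cite[Section 2.5]{Grimmett}, and $\phi_n(p_c)\to\frac12$. Hence $\Lambda\ne0$, and it remains to take $x_0$ small.
\end{proof}

\subsection{The limit law}

\begin{theorem}\label{main}
Let $\lambda$ be given by (\ref{lambda}) and let $d=\log_32$. There are $p_c\in(0,1)$ and an entire function $\Phi$ such that
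\[
\phi_{C_n}(p_c+xn^{-\lambda})\longrightarrow\Phi(x)
\]
locally uniformly in $x\in\mathbb C$. On the real line $\Phi$ is a strictly increasing distribution function with $\Phi(-x)=1-\Phi(x)$, and
\[
\exp(-Cx^{d/\lambda})\le1-\Phi(x)\le\exp(-cx^{d/\lambda})\qquad(x\ge1).
\]
\end{theorem}

\begin{proof}
{\it Convergence.} By Lemma \ref{local} and Vitali's theorem, it suffices to bound the left side for $x$ in a bounded set. Fix $i$ so large that, with $m=\lceil n/2^i\rceil$ and $n$ large, the point $p=p_c+xn^{-\lambda}$ satisfies $|p-p_c|\le h_m$. Constants may now depend on $i$.

The series $\hat A_m=(Y_m^+-\Gamma_m)/(Y_m^++\Gamma_m)$ has coefficients $O(1/m)$ up to degree $n$, and so has $\hat B_m$. Also $\phi_m=O(1)$. Finally $\rho_m=O(1/m)$, because $(\Gamma_mE_m)(1)=4\rho_m\exp(\sum_{k\le m}1/k)$ is bounded. The recursion of Theorem \ref{rec} is invariant under $(A,B,u,v)\mapsto(b^2A,b^{-2}B,bu,v/b)$. So we may restart it from $(\hat A_m,\hat B_m,\sqrt{\rho_m},\sqrt{\rho_m})$.

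For $m<k\le2m$, the numbers $a_k,b_k$ are coefficients of the starting series. Let $\bar A,\bar B$ be these series with their coefficients replaced by absolute values. Then $A_k$ and $B_k$ are majorized coefficientwise by $\bar A/(1-\bar A\bar B)$ and $\bar B/(1-\bar A\bar B)$. So their coefficients remain $O(1/m)$ up to degree $n$. After $i$ such doublings we have $a_k,b_k=O(1/m)$ for $m<k\le n$. Corollary \ref{cor} now gives $u_k,v_k=O(m^{-1/2})$ and $\phi_n=O(1)$. The symmetry of $\Phi$ extends by analytic continuation.

{\it Upper bound for the tails.} Put $p_T=p_c-x_0T^{-\lambda}$. There is $K$ such that, for all large $T$, $p_T$ is not balanced up to $KT$. Otherwise the balance hypothesis of Lemma \ref{record} would hold along a sequence of $T$. On every range $T/M\le n\le T$ we have $\delta_n(p_T)=\delta^*(-x_0(n/T)^\lambda)+o(1)$, which has one sign and stays away from zero. This contradicts Lemma \ref{record} at $\lfloor T/2\rfloor$, as in Step 3 of Lemma \ref{stable}.

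So Lemma \ref{crit}a) applies. Since $\phi_n(p_T)\le\phi_n(p_c)\to\frac12$, it gives $\phi_n(p_T)\le C\exp(-c(n/T)^d)$ for all $n$ and all large $T$. The same argument works above $p_c$. By monotonicity in $p$,
\begin{equation}\label{tail}
\phi_n(p_c-xn^{-\lambda})\le Ce^{-cx^{d/\lambda}},\qquad 1-\phi_n(p_c+xn^{-\lambda})\le Ce^{-cx^{d/\lambda}}
\end{equation}
for all $n$ and all $x\ge0$ for which the arguments lie in $[0,1]$. Thus $\Phi$ is a distribution function. Being analytic, it is strictly increasing. Since $\Phi(0)=\frac12$, the factor $C$ can be absorbed for $x\ge1$.

{\it Lower bound for the tails.} Let $m\ge4$. Start with the word $0^{\lceil m/2\rceil}$ and apply $w\mapsto w1^{|w|-1}w$ a total of $j\ge1$ times. The result is a $0$-cluster of length greater than $n=3^{j-1}m$, whose zeros form $2^j$ intervals. Place it with one end at the origin.

The sequence $C_mX$ vanishes on one given such interval with probability at least $\phi_m-m\rho_m/2\ge\phi_m/2$. These events are decreasing in $X$, so they are positively correlated by Harris's inequality \cite[Section 2.2]{Grimmett}. If all of them occur, then $(C_nX)_0=(C_nC_mX)_0=0$ by Lemma \ref{cluster}a). Hence $\phi_n\ge(\phi_m/2)^{2^j}$. Take $p=p_c-m^{-\lambda}$ and let $m\to\infty$. This gives
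\[
\Phi(-3^{(j-1)\lambda})\ge(\Phi(-1)/2)^{2^j},
\]
and the lower bound follows by monotonicity and symmetry.
\end{proof}

\begin{corollary}
If $F_X(t_c)=p_c$ and $F_X$ has a positive derivative at $t_c$, then
\[
F_X'(t_c)\,n^\lambda\big((C_nX)_0-t_c\big)
\]
converges in distribution to $\Phi$. For input uniform on $[0,1]$, the variance of $(C_nX)_0$ is asymptotic to $n^{-2\lambda}\int x^2d\Phi(x)$.
\end{corollary}

\begin{proof}
The first statement follows from $F_{C_nX}=\phi_n\circ F_X$ and local uniform convergence. For the second, (\ref{tail}) gives uniform integrability.
\end{proof}

\section{Conclusion}

Following run lengths replaces inclusion-exclusion by a short recursion, and it allows a comparison of $C_n$ with the median $M_n$ for all large $n$. The orders of robustness grow like $n^{0.63\ldots}$ and $n$ respectively. For uniform input the standard deviations decay like $n^{-0.399\ldots}$ and $n^{-1/2}$. The ratio of the two exponents of $C_n$ governs the tails of its limit law.

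We have no closed form for $p_c$ or $\Phi$. The method also depends on the linear order of runs, so it does not cover the two-dimensional cascades that \cite{ABRW,Wild} can handle.

\end{document}
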